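# Approximation thresholds for selecting disjunctions of categorical predicates in data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boros and Meñkov binarize a categorical attribute by finding disjunctions of its values that are good on their own, and then select a few of these greedily so as to separate the positive records from the negative ones. We determine how well this task can be done, on data sets with $m$ records, by deterministic polynomial time algorithms.

If the candidate disjunctions are generated from the numbers of positive and negative records in the categories, as in their method, then the approximation threshold is $4\ln m$, unless P = NP. It is approached by a list that ignores these numbers altogether.

For unrestricted algorithms the threshold is $(2/\rho)\ln m\approx 2.276\ln m$, unless P = NP, where $\rho$ is the Goemans–Williamson constant. This lower bound uses the optimal hardness of MAX CUT, which is proved in a 2026 preprint and also follows from the Unique Games Conjecture. Without it we obtain $\frac{17}{8}\ln m$. The main tool is a product of a data set and a graph, which divides the optimum, up to a known scale and a small error, by the maximum cut of the graph.

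## 1 Introduction

Rule based learning methods work with binary features, and so a categorical attribute has to be binarized before they can use it. When the attribute has many values, a single value says little, and it is natural to use disjunctions of values. Boros and Meñkov [5] gave exact and approximate algorithms for finding the best disjunction of one attribute. They then pooled good disjunctions of all the attributes into a *master set*, and selected a short list from it by the greedy method HDV of [4]. In this paper we ask how much any algorithm can improve on this scheme.

Let us consider a data set $D=D^+\cup D^-$ of $m$ records, where the sets $D^+$ and $D^-$ of positive and negative records are disjoint and non-empty. There are any number of attributes, each of which partitions $D$ into categories. A *disjunction* consists of an attribute and a set of its categories, and it is true on the records in these categories. We identify a disjunction with its complement. Disjunctions of different attributes are regarded as different.

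By a *pair* we mean an element $(a,b)$ of $D^+\times D^-$. A disjunction $P$ *distinguishes* this pair if $P(a)\ne P(b)$. For a set $\mathcal P$ of disjunctions, let $\delta(\mathcal P,a,b)$ be the number of members that do so. Given a fixed integer $M\ge1$ and a fixed rational $0<\alpha<1$, the discounted Hamming distance of [5] is

$$d_M(\mathcal P)=\sum_{(a,b)\in D^+\times D^-}\alpha^{\min\{\delta(\mathcal P,a,b),\,M\}}.$$

The depth-$M$ HDV method repeatedly adds the unused predicate that decreases $d_M$ the most. We let it stop when $d_M$ reaches $\alpha^M|D^+||D^-|$, that is, when every pair is distinguished at least $M$ times. Such a set $\mathcal P$ is called *$M$-separating*, or simply *separating* if $M=1$. Our problem is

$$\tau_M(D)=\min\{\,|\mathcal P| : \mathcal P\text{ is an $M$-separating set of disjunctions}\,\},\tag{1}$$

and we write $\tau=\tau_1$. We say that an algorithm has *ratio* $\gamma\ln m$ if, for some constant $c$, it finds an $M$-separating set of size at most $(\gamma\ln m+c)\,\tau_M(D)$ whenever $\tau_M(D)$ is finite. All algorithms in this paper are deterministic.

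For an explicit list of predicates, (1) is a covering problem with fewer than $m^2$ constraints, and the greedy method has ratio $2\ln m$ (see e.g., [1, 22]). The best lower bound that we know of in the literature is $(1-\epsilon)\ln m$, inherited from set covering [8, 9, 17]. For the related test set problem, in which all records must be told apart, $\ln m$ is the correct order and constant [3].

Disjunctions, however, are exponentially many. The grouping of categorical values has been studied as an NP-hard problem, with heuristics (see e.g., [19]), and maximum cuts have been used to split such attributes in decision trees [14]. The Goemans–Williamson algorithm also approximates fractional covers of a graph by cuts [2]. We are not aware of an earlier result showing that the loss caused by MAX CUT must be multiplied by the logarithmic loss of covering.

## 2 Main Results

Let $\rho=\min_{0<t\le\pi}2t/(\pi(1-\cos t))=0.8785\ldots$ be the constant of Goemans and Williamson [10]. In Section 3 we run HDV on the set of all disjunctions, and obtain the following upper bound by combining standard tools.

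**Theorem 1** *For every fixed $M$, $\alpha$ and $\epsilon>0$, depth-$M$ HDV over all disjunctions, with each step solved approximately, runs in polynomial time and has ratio $(2/\rho+\epsilon)\ln m$.*

Our main result, proved in Sections 4 and 5, is the corresponding lower bound. Let us call a number $\beta\in(0,1)$ *hard* if it is NP-hard to approximate MAX CUT within $\beta$. We need this only in the weakest usual sense: satisfiability can be decided in polynomial time with an oracle that returns, for a given unweighted multigraph, an arbitrary cut of at least $\beta$ times the maximum size.

**Theorem 2** *Let $M\ge 1$ be fixed, let $\beta$ be hard, and let $\gamma<2/\beta$. If a polynomial time algorithm for problem (1) has ratio $\gamma\ln m$, then P = NP.*

Every $\beta>16/17$ is hard by a theorem of Håstad [11]. The recent preprint [20] proves the following statement, which was known earlier under the Unique Games Conjecture [13, 18].

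**(H)** *Every $\beta$ with $\rho<\beta<1$ is hard.*

We name (H) wherever it is used.

**Corollary 1** *Assume P ≠ NP, and fix $M\ge1$. No polynomial time algorithm for (1) has ratio $\gamma\ln m$ with $\gamma<17/8$. By (H), none has such a ratio with $\gamma<2/\rho=2.276\ldots$, and so the constant in Theorem 1 is best possible.*

Since $17/8>2$, selecting disjunctions is strictly harder than selecting from an explicit list, even without (H).

In Section 6 we turn to the scheme of [5]. Let us call an algorithm *two-stage* if it has the following form. The first stage reads only the *counts*, i.e., the numbers of positive and negative records in every category of every attribute, and writes down a master set of disjunctions. The second stage reads the whole data set and selects a subset of the master set.

All the methods tested in [5] are of this form. So is any method that generates its candidates by optimizing, exactly or approximately, some measure $F(X,Y)$ of the fractions $X$ and $Y$ of positive and negative records on which a disjunction holds.

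**Theorem 3** *Fix $M\ge1$. For every $\epsilon>0$ there is a polynomial time two-stage algorithm with ratio $(4+\epsilon)\ln m$, whose master set depends only on the numbers of categories of the attributes. If a polynomial time two-stage algorithm has ratio $\gamma\ln m$ with $\gamma<4$, then P = NP.*

Thus, in the worst case, no choice of $F$ and no improvement in its optimization can beat a fixed list. We also give an example in which a master set of the kind used in [5] loses a factor $\Omega(\sqrt m/\log m)$, however the selection is made.

The experiments of [5] follow the quality of the selected list as it grows. In Section 7 we consider the fraction $u(\mathcal P)$ of the pairs that no member of $\mathcal P$ distinguishes.

**Theorem 4** *Let $M=1$, and consider data sets with $\tau=\tau(D)$ finite.*

*(a) For every fixed $\eta>0$, one can find in polynomial time a list of disjunctions such that, for every $k$, its first $k$ members (or all of them, if there are fewer) have $u\le e^{-k/\tau}+\eta$.*

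*(b) Fix $0<\theta\le2$. For every $\epsilon>0$, one can reach $u\le m^{-\theta}$ in polynomial time with at most $((\theta/\rho+\epsilon)\ln m+1)\tau$ disjunctions. If (H) holds and P ≠ NP, then this cannot be guaranteed in polynomial time with $(\gamma\ln m+c)\tau$ disjunctions, for any constants $\gamma<\theta/\rho$ and $c$.*

Part (a) extends the dynamic programming of [5], and avoids the factor $\rho$ as long as a constant fraction of the pairs remains. Part (b) shows that, under its assumptions, no such extension can reach a polynomially small fraction.

## 3 Selecting from all disjunctions

Let us introduce $\Phi(\mathcal P)=d_M(\mathcal P)-\alpha^M|D^+||D^-|$. For a pair with $\delta=\delta(\mathcal P,a,b)$, let $w(a,b)=(1-\alpha)\alpha^\delta$ if $\delta<M$, and $w(a,b)=0$ otherwise. Adding a disjunction $P\notin\mathcal P$ decreases $\Phi$ by the total weight $w$ of the pairs that $P$ distinguishes. We call this amount the *gain* of $P$.

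The next lemma is the usual analysis of a greedy covering method with approximate steps (cf. [12, 22]).

**Lemma 1** *Let us start from any set $\mathcal P_0$ that is not $M$-separating. In each step, add an unused disjunction whose gain is at least $\beta$ times the largest gain of an unused disjunction. Then each step multiplies $\Phi$ by at most $1-\beta/\tau_M$, and an $M$-separating set is reached after at most*

$$1+\frac{\tau_M}{\beta}\ln\frac{\Phi(\mathcal P_0)}{(1-\alpha)\alpha^{M-1}}$$

*steps.*

**Proof.** Let $\mathcal O$ be an optimal set. A pair with $\delta<M$ is distinguished by at least $M-\delta$ members of $\mathcal O\setminus\mathcal P$. Since

$$(M-\delta)(1-\alpha)\alpha^\delta\ge\alpha^\delta-\alpha^M,$$

the gains of these members add up to at least $\Phi(\mathcal P)$. One of them is therefore at least $\Phi(\mathcal P)/\tau_M$, which proves the first claim. The second follows because $\Phi$ is either $0$ or at least $(1-\alpha)\alpha^{M-1}$. □

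As $\Phi(\emptyset)\le m^2$, such a method has ratio $(2/\beta)\ln m$.

**Proof of Theorem 1:** Let us fix an attribute with $n$ categories, and take these as the vertices of a graph. The weight of the edge $ij$ is the total weight of the pairs with one record in category $i$ and the other in category $j$. A disjunction is a vector $\mathbf x\in\{0,1\}^n$ with $x_1=0$, and its gain, if it is unused, is the weight of the corresponding cut.

To exclude the used disjunctions we apply the partitioning of Lawler [15]. Every unused vector has a shortest non-empty prefix that is not a prefix of a used vector. There are at most $n|\mathcal P|+1$ such prefixes, and all their extensions are unused.

For a given prefix we have a MAX CUT problem in which some vertices are required to be on the same side or on opposite sides. This is the problem MAX RES CUT of [10]. For any fixed $\epsilon'>0$ it can be approximated within $\rho-\epsilon'$ in polynomial time [10], and hyperplane rounding can be carried out deterministically [16].

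Taking the best result over all prefixes and attributes, we can apply Lemma 1 with $\beta=\rho-\epsilon'$. At most $Mm^2$ steps are made, since every step increases $\min\{\delta,M\}$ for some pair. □

## 4 A hard family of binary data sets

As a preparation, we construct in this section hard data sets in which every attribute is a function with values in $\{0,1\}$. Throughout, $\varphi$ is a CNF formula of length $N$, and $N$ is assumed to be larger than a constant depending on the fixed parameters. We use two known reductions.

**Lemma 2 (Dinur and Steurer [8], Moshkovitz [17])** *For every $\xi>0$ and integer $b$, one can compute from $\varphi$ in polynomial time a set $U$ with $|U|\ge N^b$, a family $\mathcal S$ of subsets covering $U$, and an integer $k\ge1$ with the following properties. If $\varphi$ is satisfiable, then $k$ members of $\mathcal S$ suffice to cover $U$. Otherwise, at least $(1-\xi)k\ln|U|$ members are needed.*

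The condition $|U|\ge N^b$ is not usually stated, but the reduction provides it. In the form given in [6, Lemma 3.3], the universe consists of copies of a gadget, and the gap is nearly the logarithm of the size of the gadget. This size may be any sufficiently large fixed power of $N$. The label cover soundness that is needed is inverse polylogarithmic, as supplied by [8, Corollary 1.4].

**Lemma 3 (Dinur, Guruswami, Khot and Regev [7])** *For every $h\ge3$ and $\xi>0$, one can compute from $\varphi$ in polynomial time an $h$-uniform hypergraph $(V,\mathcal E)$ with the following properties. If $\varphi$ is satisfiable, then some set of at most $(\frac1{h-1}+\xi)|V|$ vertices meets every hyperedge. Otherwise, every set of at least $\xi|V|$ vertices contains a hyperedge.*

A group of records can be separated by covering either its positive or its negative side. The next construction uses this choice to combine the two reductions.

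**Lemma 4** *For every $0<\eta<1$ and integer $b$, one can compute from $\varphi$ in polynomial time a data set $B$ with binary attributes, and rationals $\kappa$ and $\lambda$, such that $\tau(B)$ is finite and*

$$|B|\ge N^b,\qquad \kappa\ge N,\qquad \lambda\ge(2-\eta)\,\kappa\ln|B|.$$

*If $\varphi$ is satisfiable, then $\tau(B)\le\kappa$. Otherwise, $\tau(B)\ge\lambda$.*

**Proof.** Let $h\ge4$ be a large even integer, and let $\xi=1/h^2$. We take $(V,\mathcal E)$ from Lemma 3. Passing to a union of disjoint copies, we can assume that $|V|\ge hN$. Since $|\mathcal E|$ is polynomial in $N$, we can then take $(U,\mathcal S,k)$ from Lemma 2 with $|U|\ge\max\{N^b,(2|\mathcal E|)^h\}$.

Let us split every hyperedge $e$ into two halves $e^+$ and $e^-$. The records of $B$ are the triples

$$(e,\sigma,y)\in\mathcal E\times\{+,-\}\times U,$$

and $\sigma$ is the label. There are $\lceil\log_2|\mathcal E|\rceil$ attributes giving the binary digits of the serial number of $e$. In addition, for $v\in V$ and $S\in\mathcal S$ there is an attribute $A_{v,S}$, which is $1$ on $(e,\sigma,y)$ exactly when $v\in e^\sigma$ and $y\in S$.

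Consider a selection of attributes and a hyperedge $e$. For each sign $\sigma$, let $U^\sigma$ be the union of the sets $S$ for which some $A_{v,S}$ with $v\in e^\sigma$ is selected. The records $(e,+,y)$ and $(e,-,y')$ are distinguished exactly when $y\in U^+$ or $y'\in U^-$. Hence all pairs belonging to $e$ are distinguished if and only if

$$U^+=U\quad\text{or}\quad U^-=U.\tag{2}$$

Pairs with different hyperedges are distinguished by the digits. In particular, $\tau(B)$ is finite.

Let $\kappa=(\frac1{h-1}+2\xi)|V|k$, so that $\kappa\ge N$. If $\varphi$ is satisfiable, we select the digits, and all $A_{v,S}$ with $v$ in the small vertex cover and $S$ in the small set cover. Then (2) holds for every $e$. There are $O(h\log|V|)$ digits, which is less than $\xi|V|$ for large $N$. Thus $\tau(B)\le\kappa$.

Now let $\varphi$ be unsatisfiable, and consider a separating set of size $T$. Let $t_v$ be the number of its members of the form $A_{v,S}$. Since $\sum_v t_v\le T$, at least $|V|/(h+1)\ge\xi|V|$ vertices satisfy $t_v\le(1+1/h)T/|V|$. Some hyperedge $e$ consists of such vertices only. By (2), the sets selected at one half of $e$ cover $U$, and so

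$$\frac h2\Big(1+\frac1h\Big)\frac T{|V|}\ge(1-\xi)k\ln|U|.$$

Furthermore, $\ln|B|=\ln(2|\mathcal E||U|)\le(1+1/h)\ln|U|$. Therefore

$$\frac{T}{\kappa\ln|B|}\ \ge\ \frac{2(1-h^{-2})}{(h+1)\left(\frac1{h-1}+\frac2{h^2}\right)\left(1+\frac1h\right)}.$$

The right hand side tends to $2$, and we choose $h$ so that it exceeds $2-\eta/2$. Any rational $\lambda$ between $(2-\eta)\kappa\ln|B|$ and $(2-\eta/2)\kappa\ln|B|$ then has the required properties. □

## 5 The product of a data set and a graph

Let $B$ be a data set with binary attributes and with $\tau(B)$ finite. Let $G$ be a loopless multigraph whose edge set $E$ has even size $q\ge2$. We orient the edges arbitrarily, and split $E$ into two halves $E_1$ and $E_2$. The *value* of a cut is the fraction of the edges that it contains, and $\mu\ge1/2$ denotes the largest value.

The idea is to make one copy of $B$ for every edge, and to let a disjunction act on those copies whose edges it cuts. This alone is not enough. Even a maximum cut misses some copies, and serving these by further cuts would waste effort on copies that have been served already. We therefore index the copies by $r$-tuples of edges. The copies missed in one coordinate then form whole lines in the next one, where the same cut can be used again without waste.

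Let us fix $r\ge1$. A *line in direction $p$* is a set of $q$ tuples of $E^r$ that agree outside coordinate $p$. The data set $B\otimes G$ has the records $(g,d)\in E^r\times B$, where $(g,d)$ has the label of $d$. The records with a given $g$ form *copy $g$*. There are three kinds of attributes.

(i) The *index attribute* has the value $g$ on $(g,d)$.

(ii) For every attribute $A$ of $B$, every direction $p$ and every line $L$ in direction $p$, there is an attribute

$$C_{A,L}(g,d)=\begin{cases}\text{the tail of }g_p&\text{if }g\in L\text{ and }A(d)=0,\\ \text{the head of }g_p&\text{if }g\in L\text{ and }A(d)=1,\\ *&\text{if }g\notin L.\end{cases}$$

(iii) For every attribute $A$ of $B$, every line $L$ in direction $r$ and $i\in\{1,2\}$, there is a binary attribute that equals $A(d)$ if $g\in L$ and $g_r\in E_i$, and equals $0$ otherwise.

For fixed $r$, the product can be built in polynomial time. A disjunction of $C_{A,L}$ defines a cut of $G$, namely the one between the vertices that it contains and all the other vertices.

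**Lemma 5** *(a) We have*

$$\tau(B\otimes G)\le q^{r-1}\tau(B)\Big(\frac1\mu+2^{2-r}\Big)+\lceil r\log_2q\rceil.$$

*If $\mu=1$, then the term $2^{2-r}$ can be omitted.*

*(b) Let $\mathcal P$ be a separating set for $B\otimes G$. Let $s\ge1/2$ be an upper bound on the values of the cuts defined by its members of kind (ii). Then*

$$\tau(B)\le s\,|\mathcal P|\,/\,q^{r-1}.$$

**Proof.** Let us call a disjunction of $C_{A,L}$ *active* on copy $g$ if $g\in L$ and its cut contains $g_p$, where $p$ is the direction of $L$. Let us call an attribute of kind (iii) active on copy $g$ if $g\in L$ and $g_r\in E_i$. Disjunctions of the index attribute are never active.

Within a copy, an active disjunction distinguishes exactly the same pairs as its attribute $A$. Any other disjunction is constant on the copy.

To prove (a), let $\mathcal O$ be an optimal set of attributes of $B$. Let $W$ be a vertex set defining a maximum cut, and let $K\subseteq E$ be the set of the edges in this cut.

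For $p=1,\ldots,r$, consider the lines in direction $p$ whose first $p-1$ coordinates all lie outside $K$. There are $(1-\mu)^{p-1}q^{r-1}$ of them. For each such line $L$ and each $A\in\mathcal O$, we select the disjunction $W$ of $C_{A,L}$. If a tuple $g$ has a coordinate in $K$, then the line through $g$ in the direction of the first such coordinate has been used, and so copy $g$ is separated. The number of disjunctions selected is

$$q^{r-1}\tau(B)\sum_{p=1}^r(1-\mu)^{p-1}\le q^{r-1}\tau(B)/\mu .$$

It remains to treat the tuples with no coordinate in $K$, of which there are none if $\mu=1$. They lie on the $(1-\mu)^{r-1}q^{r-1}$ lines in direction $r$ that were used above. For each of these lines and each $A\in\mathcal O$, we select both attributes of kind (iii). As $\mu\ge1/2$, this adds at most $2^{2-r}q^{r-1}\tau(B)$ members.

Finally, $\lceil r\log_2q\rceil$ disjunctions of the index attribute, given by the binary digits of the serial number of $g$, distinguish all records in different copies.

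To prove (b), let us note that a member of kind (ii) is active on at most $sq$ copies, and a member of kind (iii) on at most $q/2\le sq$ copies. Hence one of the $q^r$ copies has at most $sq|\mathcal P|/q^r$ active members. These members separate that copy, and so their attributes $A$ separate $B$. □

Before proving Theorem 2, let us dispose of the depth $M$. Given a data set $D$, we append $M-1$ binary attributes equal to the label. The new data set has $\tau_M\le\tau(D)+M-1$. The new attributes contribute at most $M-1$ to any $\delta(\mathcal P,a,b)$, so an $M$-separating set still separates $D$ after their disjunctions are deleted. An algorithm with ratio $\gamma\ln m$ at depth $M$ therefore gives a separating set for $D$ of size

$$T\le(\gamma\ln m+c)\,(\tau(D)+M-1).\tag{3}$$

**Proof of Theorem 2:** Let us assume that such an algorithm exists, where we can take $\gamma>0$ and $c\ge0$.

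Since $\beta$ is hard and satisfiability is self-reducible, there is a polynomial time procedure $\Pi$ that finds a satisfying assignment of any satisfiable $\varphi$, provided that each of its queries $G$ is answered by a cut of value at least $\beta\mu$. We stop $\Pi$ at its time bound whatever the answers are. Queries without edges are trivial, and doubling all edges does not change the values of the cuts. So we can assume that every query has an even number $q$ of edges, with $2\le q\le N^a$ for a constant $a$.

Let us choose, in this order, $0<\eta<1$ and integers $r$ and $b$ such that

$$\gamma\beta(1+\eta)^3<2-\eta,\qquad 2^{2-r}\le\eta/2,\qquad ar\le\eta b.$$

We decide the satisfiability of $\varphi$ as follows.

> **Algorithm S**
>
> **Input:** A formula $\varphi$.
>
> **Step 1:** Compute $B$, $\kappa$ and $\lambda$ by Lemma 4.
>
> **Step 2:** Run $\Pi$ on $\varphi$, and treat each query $G$ as follows.
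>
> > **Step 2.1:** Find a separating set for $B\otimes G$ whose size $T$ satisfies (3).
> >
> > **Step 2.2:** Take the cuts defined by its members of kind (ii), together with a cut of value at least $1/2$ found greedily. Let $s$ be the largest of their values.
> >
> > **Step 2.3:** If $sT/q^{r-1}<\lambda$, stop and accept. Otherwise, answer the query by the cut of value $s$.
>
> **Output:** Accept if $\Pi$ returns an assignment that satisfies $\varphi$, and reject otherwise.

This takes polynomial time. If $\varphi$ is unsatisfiable, then $sT/q^{r-1}\ge\tau(B)\ge\lambda$ for every query, by Lemmas 5(b) and 4. There is no satisfying assignment either, and so the algorithm rejects.

Let $\varphi$ be satisfiable, and consider a query $G$. The product has $m=q^r|B|\le|B|^{1+\eta}$ records, so for large $N$ we have

$$\gamma\ln m+c\le(1+\eta)^2\gamma\ln|B|.$$

By Lemma 5(a), and since $\tau(B)\le\kappa$, $\kappa\ge N$ and $\mu\le1$, we also have

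$$\tau(B\otimes G)+M-1\le q^{r-1}\kappa\Big(\frac1\mu+\frac\eta2\Big)+O(\log N)\le(1+\eta)\,\frac{q^{r-1}\kappa}{\mu}.$$

Substituting these into (3), we obtain

$$\frac{sT}{q^{r-1}}\le\frac s\mu\,\gamma(1+\eta)^3\,\kappa\ln|B|.$$

If $s<\beta\mu$, then the right hand side is less than $(2-\eta)\kappa\ln|B|\le\lambda$, and the algorithm accepts in Step 2.3. Thus either it accepts there, or all the answers given to $\Pi$ are valid and $\Pi$ finds a satisfying assignment. In both cases $\varphi$ is accepted, and hence P = NP. □

## 6 Master sets generated from the counts

The lower bound in Theorem 3 rests on the fact that the counts of $B\otimes G$ need not reveal anything about $G$. We can then choose the graph after seeing the master set. The next lemma makes this choice by the method of pessimistic estimators [21].

**Lemma 6** *Fix a rational $0<\eta<1$ and an even integer $t\ge1+1/\eta$, and let $n=tN$. Let $\mathcal W$ be a family of subsets of $\{1,\ldots,n\}$ whose size is bounded by a fixed polynomial in $N$. For large $N$, one can find in polynomial time a perfect matching on $\{1,\ldots,n\}$ in which every $W\in\mathcal W$ defines a cut of value at most $1/2+\eta$.*

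**Proof.** We can assume that $\mathcal W$ is not empty. Let us divide the vertices into $N$ blocks of size $t$, and partition the complete graph on each block into $t-1$ perfect matchings. We shall choose one of these in every block.

Let $Z_{j,W}\in[0,1]$ be the fraction of the edges chosen in block $j$ that are cut by $W$. A cut contains at most $t^2/4$ of the $\binom t2$ edges of a block. Hence the average of $Z_{j,W}$ over the $t-1$ choices is at most $t/(2(t-1))\le(1+\eta)/2$.

Put $\zeta=\eta/2$, and

$$\Psi_j=\sum_{W\in\mathcal W}\ \prod_{i\le j}(1+\zeta Z_{i,W}).$$

In blocks $j=1,\ldots,N$ in turn, we choose the matching that minimizes $\Psi_j$. By averaging, $\Psi_j\le(1+\zeta(1+\eta)/2)\Psi_{j-1}$. Since $\Psi_0=|\mathcal W|$, and $\ln(1+\zeta z)\ge\zeta(1-\zeta/2)z$ for $0\le z\le 1$, every $W$ satisfies

$$\frac1N\sum_{j=1}^NZ_{j,W}\le\frac{(1+\eta)/2}{1-\eta/4}+O\Big(\frac{\log N}N\Big).$$

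The first term on the right is less than $1/2+\eta$, and the claim follows. □

**Proof of Theorem 3:** Let us start with the upper bound, which uses the Hadamard code. Fix a large constant $n_0$. For an attribute with $n\le n_0$ categories, we list all its disjunctions.

If $n>n_0$, let $\ell=\lceil\log_2n\rceil$, and name the categories by distinct vectors $z_1,\ldots,z_n\in\mathbb F_2^\ell$. For every $y\in\mathbb F_2^\ell$ we list the disjunction $\{i:\langle y,z_i\rangle=1\}$. These $2^\ell<2n$ disjunctions are distinct, even up to complementation, because a non-zero linear form cannot be constant on $n>2^{\ell-1}$ points.

The second stage is HDV on this master set. Consider one of its steps and an attribute with $n>n_0$. Let $w^*$ be the total weight of the pairs whose records lie in different categories of this attribute. No disjunction of the attribute has gain larger than $w^*$.

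Each of these pairs is distinguished by exactly $2^{\ell-1}$ listed disjunctions. If its weight is positive, then fewer than $M$ of them have been used. By averaging, some unused listed disjunction has gain at least $(1/2-M/n_0)w^*$. Thus Lemma 1 applies with $\beta=1/2-M/n_0$, which gives ratio $(4+\epsilon)\ln m$ for large $n_0$.

For the lower bound, let us assume that a two-stage algorithm has ratio $\gamma\ln m$ with $0<\gamma<4$. We choose a rational $0<\eta<1$ with

$$(1+\eta)\gamma<\frac{2-\eta}{1/2+\eta}.\tag{4}$$

We take $B$, $\kappa$ and $\lambda$ from Lemma 4 with $b\ge4/\eta$, and $n=tN$ as in Lemma 6.

For a perfect matching on $\{1,\ldots,n\}$, let $\pi(i)$ be the partner of $i$. Let $G_\pi$ have the $q=n$ oriented edges $e_i=(i,\pi(i))$, and let $E_1=\{e_1,\ldots,e_{n/2}\}$. This graph is bipartite, so $\mu=1$. We form $B\otimes G_\pi$ with $r=1$, name the categories of the index attribute by the numbers $i$, and append $M-1$ copies of the label.

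We claim that the counts do not depend on $\pi$. There is only one line $L$. Category $i$ of $C_{A,L}$ consists of the records $(e_i,d)$ with $A(d)=0$ and the records $(e_{\pi(i)},d)$ with $A(d)=1$. It therefore has exactly $|B^+|$ positive and $|B^-|$ negative records. For all the other attributes the claim is immediate.

Consequently, we can run the first stage before choosing $\pi$. Let $\mathcal W$ be the family of the vertex sets that occur in the master set as disjunctions of kind (ii). It has polynomial size. We choose $\pi$ by Lemma 6, and then run the second stage. After deleting the copies of the label, we obtain a separating set whose size $T$ satisfies (3).

If $\varphi$ is unsatisfiable, then Lemma 5(b) gives $T\ge\lambda/(1/2+\eta)$.

If $\varphi$ is satisfiable, then $\tau(B\otimes G_\pi)\le\kappa+\lceil\log_2n\rceil$ by Lemma 5(a). Moreover, $m=n|B|\le|B|^{1+\eta/2}$ for large $N$. Hence (3) and (4) give, for large $N$,

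$$T\le(1+\eta)\gamma\,\kappa\ln|B|<\frac{\lambda}{1/2+\eta}.$$

Thus the value of $T$ decides the satisfiability of $\varphi$. □

Let us add that particular master sets can do much worse. The *basic predicates* of [5] are the single categories. Its *corners* are the initial and final segments of the list of the categories, sorted by the ratio of their negative and positive counts.

**Proposition 1** *There are arbitrarily large data sets with $\tau(D)=O(\log m)$ in which every separating set of basic predicates and corners has $\Omega(\sqrt m)$ members.*

**Proof.** We use one attribute $C$ with categories $1,\ldots,2t$, and divide the records into $t+2$ groups. For $j\le t$, group $j$ consists of a positive record in category $2j-1$ and a negative record in category $2j$. Group $t+1$ contains only positive records, and group $t+2$ only negative ones. They are chosen so that category $i$ has altogether $i$ positive records and one negative record. Thus $m=\Theta(t^2)$.

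The other attributes are the $\lceil\log_2(t+2)\rceil$ binary digits of the group number. Together with the disjunction of the odd categories of $C$, they separate the data set.

The ratios of the categories of $C$ are strictly monotone, so its corners are the sets $\{1,\ldots,i\}$ and their complements. A corner or a single category distinguishes the pair in at most one of the groups $1,\ldots,t$, while the digits distinguish none of these pairs. Hence at least $t$ members are needed. □

## 7 Separating all but a fraction of the pairs

When $M=1$, the first step of HDV over all disjunctions maximizes $X(1-Y)+(1-X)Y$, and this is solved exactly by the dynamic programming of [5]. In later steps the records are divided into *cells*, on each of which all the selected disjunctions are constant. The gain is then a sum of such terms, one for each cell. The observation behind part (a) of Theorem 4 is that boundedly many cells contain almost all of the remaining pairs.

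**Proof of Theorem 4:** To prove (a), let us call a cell *large* if it contains at least $\eta|D^+|$ positive records. We can assume that $\eta<1$. There are at most $1/\eta$ large cells, and the other cells together contain at most $\eta|D^+||D^-|$ pairs. Let $R$ be the number of pairs inside large cells. While $R>0$, we select a disjunction that distinguishes as many of these pairs as possible.

This can be done in polynomial time. Suppose that large cell $j$ has $n_j^+$ positive and $n_j^-$ negative records, and that a disjunction holds on $X_j$ and $Y_j$ of them, respectively. The quantity to be maximized is

$$\sum_j\big(X_j(n_j^--Y_j)+(n_j^+-X_j)Y_j\big).$$

For a fixed attribute, the vector of all the $X_j$ and $Y_j$ is a sum of contributions of the chosen categories, and it has at most $(m+1)^{2/\eta}$ possible values. Adding the categories one at a time, we can compute all the attainable vectors, with a disjunction attaining each of them.

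Some member of an optimal separating set distinguishes at least $R/\tau$ of the $R$ pairs. Every large cell after the step is contained in a large cell before the step. Hence the new value of $R$ is at most $(1-1/\tau)R$. After $k$ steps we have $R\le e^{-k/\tau}|D^+||D^-|$, which proves (a).

To prove (b), let us note that for $M=1$ the number of undistinguished pairs is $\Phi/(1-\alpha)$. By Lemma 1, the algorithm of Theorem 1 has $u\le e^{-(\rho-\epsilon')k/\tau}$ after $k$ steps. This gives the upper bound.

For the lower bound, suppose that a polynomial time algorithm always reaches $u\le m^{-\theta}$ with at most $(\gamma\ln m+c)\tau$ disjunctions, where $\gamma<\theta/\rho$. At most $m^{2-\theta}$ pairs then remain. Let us continue from this set by the algorithm of Theorem 1. By Lemma 1, at most $1+\tau(2-\theta)\ln m/(\rho-\epsilon')$ further steps complete the separation. The combined algorithm has ratio $\gamma'\ln m$, where

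$$\gamma'=\gamma+\frac{2-\theta}{\rho-\epsilon'}<\frac2\rho$$

for small $\epsilon'$. By (H) there is a hard $\beta$ with $\gamma'<2/\beta$, and so Theorem 2 implies P = NP. □
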